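# Complete First-Order Encodings of Invariant Barrier Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The invariant barrier certificates of Wang, Chen, Xue, Zhan and Katoen are the polynomials whose zero sub-level set is an inductive invariant proving safety of a polynomial differential equation. They are defined through Lie derivatives of high order, and their synthesis via bilinear matrix inequalities (BMIs) comes with a weak completeness theorem that requires an open set of valid template parameters. For closed semi-algebraic unsafe sets, we show that an explicit linear map turns every such certificate into a polynomial, generally of higher degree, that proves the same safety property by *one first-order inequality*. No compactness, smoothness or robustness is assumed. When the initial and unsafe sets are each given by a polynomial inequality, this yields a hierarchy of BMIs in which every solution is sound and *every* valid parameter extends to a solution at some level. We do not bound that level. We also show that the sound encoding of Wang et al. can be infeasible at all degrees although a certificate exists. Finally, again for closed semi-algebraic unsafe sets, a convex first-order condition on piecewise polynomials proves exactly the safety properties that closed semi-algebraic invariants prove.

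## 1 Introduction

Controllers that act on physical processes are commonly modelled as hybrid systems, in which discrete decisions alternate with flows of ordinary differential equations (ODEs). Showing that such a system never reaches a bad state requires an argument about ODEs that can rarely be solved. The usual argument exhibits an inductive invariant that contains the initial states and misses the unsafe ones.

Barrier certificates [15] describe such an invariant as a sub-level set of a function. Most conditions imposed on this function involve only its first Lie derivative [8, 15, 21]. They suit sum-of-squares (SOS) programming, but reject some true invariants. The exact algebraic tests for invariance [4, 10, 13, 14] instead use Lie derivatives up to an order determined by a chain of polynomial ideals.

Wang et al. [19] brought the exact test into barrier-certificate synthesis. Their *invariant barrier certificates* capture all safe invariants of the form $\{B\le0\}$ with $B$ polynomial. They give two BMI encodings, one sufficient and one necessary. Their weak completeness theorem [19, Thm. 11] states that a branch-and-bound search, combined with a separate validity check, succeeds if the template has a *strictly valid* parameter, that is, one with a whole neighbourhood of valid parameters. This leaves two questions. Do the higher Lie derivatives prove safety properties that no first-order polynomial certificate can prove? Can a sound first-order encoding cover all valid parameters, strict or not?

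In this paper we answer both questions for polynomial ODEs on $\mathbb R^n$ whose unsafe set is closed and semi-algebraic, as it is in the synthesis results of [19].

- **First order suffices (Theorem 4).** If $B$ is an invariant barrier certificate, an explicit combination $G$ of $B$ and its Lie derivatives is one too. Moreover $\mathcal LG\le\nu G$ wherever $G>0$, for a polynomial $\nu$.
- **Strict validity is unnecessary (Theorem 6).** Let the initial and unsafe sets each be given by one polynomial inequality. We construct a BMI hierarchy in the original template parameters. All its solutions are sound, and each valid parameter is part of a solution. The sound encoding of [19] lacks this property even if the template may be changed (Proposition 1).
- **More invariants are covered (Theorem 8).** A closed semi-algebraic safe invariant exists if and only if a piecewise polynomial satisfies a convex first-order condition. This proves strictly more safety properties than invariant barrier certificates do (Proposition 2).

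The certificate $G$ usually has a higher degree than $B$. We identify two cases in which first-order reasoning needs no increase in degree (Corollary 1 and Theorem 9). Our BMIs remain non-convex, so turning Theorem 6 into a terminating procedure requires an exact solver. Theorem 7 gives conditions under which, on a compact domain, the successful parameters contain an open set. All proofs are in Appendix A.

## 2 A Bird's-Eye Perspective

The construction can be carried out by hand in a small case.

**Example 1.** Let $\dot x=(x_2,0,0)$ and $B=x_3(x_1^2+x_2^4)$, with initial set $\{B\le0\}$ and unsafe set $\{B\ge1\}$. The initial set is the half-space $x_3\le0$ together with the $x_3$-axis. It is invariant, so $B$ is an invariant barrier certificate.

**1) Compute the Lie Derivatives.** We have $\mathcal LB=2x_1x_2x_3$, $\mathcal L^2B=2x_2^2x_3$ and $\mathcal L^3B=0$. At the point $(t^2,t,1)$, the ratio $\mathcal LB/B$ equals $1/t$. Thus no continuous $\nu$ satisfies $\mathcal LB\le\nu B$ on $\{B>0\}$.

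**2) Average along the Flow.** Writing $\zeta_x$ for the solution from $x$, put
$$G(x)=\int_0^1(1-s)B(\zeta_x(s))\,ds=\frac B2+\frac{\mathcal LB}6+\frac{\mathcal L^2B}{24}=\frac{x_3\,q}{12},$$
where $q=2x_1^2+(2x_1+x_2)^2+6x_2^4$. Here $G$ has the same sign as $B$ everywhere.

**3) Certify One Inequality.** With $\sigma=(6x_1+x_2)^2+x_2^2+36x_2^4$, we find
$$q\,(6G-\mathcal LG)-\sigma G=0.$$
Both $q$ and $\sigma$ are SOS, so $\mathcal LG\le6G$ on $\{G>0\}$. Grönwall's inequality now proves safety, with no reference to $B$.

In general the average is not a polynomial, and we truncate its Taylor series. The difficulty is that near an equilibrium on the boundary there is no margin to absorb the truncation error. We therefore measure both the error and the margin against the size of the vector $(B,\mathcal LB,\mathcal L^2B,\dots)$ at the current point. On that scale, averaging always creates a uniform margin.

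## 3 Mathematical Foundations

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $\Sigma[x]$ for the SOS polynomials in $x=(x_1,\dots,x_n)$. Throughout,
$$\rho(x)=2+|x|^2.$$
Every polynomial is bounded in absolute value by a power of $\rho$. A property holds *generically* if it holds outside the zero set of some nonzero polynomial.

**Differential Dynamical Systems.** We fix a system $\dot x=f(x)$ with $f\in\mathbb R[x]^n$. Its maximal solution from $x$ is $\zeta_x$, and its Lie derivative is $\mathcal Lp=\langle\nabla p,f\rangle$. A set $S$ is an *invariant* if $\zeta_x(t)\in S$ for all $x\in S$ and all $t\ge0$ at which the solution exists.

Polynomial rings are Noetherian. So for each polynomial $p$ there are $N$ and polynomials $g_j$ with
$$\mathcal L^{N+1}p=\sum_{j=0}^Ng_j\,\mathcal L^jp.\tag{1}$$
Differentiating shows that such an identity also holds for every larger $N$.

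**Safety Verification Problem.** Let $X_0$ be the initial set and $X_u$ the unsafe set. An invariant $S$ is *safe* if $X_0\subseteq S$ and $S\cap X_u=\emptyset$. The following assumption is in force throughout.

**Assumption 1.** The set $X_u$ is closed and semi-algebraic. It may be unbounded.

A polynomial $B$ is an *invariant barrier certificate* [19, Def. 4] if $B\le0$ on $X_0$, $B>0$ on $X_u$, and
$$B=\mathcal LB=\dots=\mathcal L^{i-1}B=0\ \Longrightarrow\ \mathcal L^iB\le0\qquad(1\le i\le N),\tag{2}$$
where $N\ge1$ is least such that (1) holds for $B$. We use only the following characterization.

**Theorem 1 (Inductive invariance [10], [19, Thm. 4]).** *A polynomial $B$ is an invariant barrier certificate if and only if $\{B\le0\}$ is a safe invariant.*

A *template* is a family $B(a,x)=\sum_{i=1}^ma_ib_i(x)$ with $b_i\in\mathbb R[x]$. A parameter $a$ is *valid* if $B(a,\cdot)$ is an invariant barrier certificate. It is *strictly valid* if it is an interior point of the set of valid parameters. For a template we take (1) in $\mathbb R[a,x]$, so that one $N$ serves all parameters.

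We need two facts from real algebraic geometry.

**Theorem 2 (Positivstellensatz [2, Thm. 4.4.2]).** *For polynomials $p_1,\dots,p_r,g,h$, the set $\{p_1\ge0,\dots,p_r\ge0,\ g\ne0,\ h=0\}$ is empty if and only if $c+g^{2\ell}+h'h=0$ for some $\ell\in\mathbb N$, some polynomial $h'$, and some $c=\sum_{I\subseteq\{1,\dots,r\}}\sigma_I\prod_{i\in I}p_i$ with all $\sigma_I$ SOS.*

**Theorem 3 (Łojasiewicz inequality [2, Thm. 2.6.6 and Prop. 2.6.2]).** *Let $g,h$ be continuous semi-algebraic functions on a closed semi-algebraic set $D\subseteq\mathbb R^n$, and let $g$ vanish wherever $h$ does. Then $|g|^\ell\le\rho^c|h|$ on $D$ for some integers $\ell,c\ge1$.*

Taking $g=1$ shows that if $h>0$ on $D$, then $h\ge\rho^{-c}$ on $D$.

## 4 First-Order Barrier-Certificate Condition as BMIs

We first reduce (2) to a single first-order condition, and then encode that condition without loss.

### 4.1 First-Order Barrier-Certificate Condition

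**Definition 1 (First-order barrier certificate).** A polynomial $G$ is a *first-order barrier certificate with rate* $\nu\in\mathbb R[x]$ if

1. (initial) $G(x)\le0$ for all $x\in X_0$;
2. (consecution) $G(x)>0$ implies $\mathcal LG(x)\le\nu(x)G(x)$, for all $x\in\mathbb R^n$;
3. (separation) $G(x)>0$ for all $x\in X_u$.

This is the exponential condition of Kong et al. [8] with a state-dependent rate, imposed only outside the invariant. Its soundness is a standard comparison argument.

**Lemma 1 (Soundness).** *Every first-order barrier certificate is an invariant barrier certificate.*

By Example 1, the converse fails for a fixed polynomial. It becomes true after one linear transformation. For $p$ satisfying (1) and a polynomial weight $\omega\ge1$, define
$$\mathcal A_\omega p=\sum_{j=0}^N\frac{\omega^{N-j}}{(j+2)!}\,\mathcal L^jp.\tag{3}$$
Up to the factor $\omega^N$, this is the truncated Taylor expansion of a weighted average of $p$ over the next $1/\omega(x)$ units of time.

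**Theorem 4 (First-order normal form).** *Under Assumption 1, let $B$ be a polynomial satisfying (1), and put $G_k=\mathcal A_{\rho^k}B$. The following are equivalent.*

1. *$B$ is an invariant barrier certificate.*
2. *For all sufficiently large $k$, the polynomial $G_k$ is a first-order barrier certificate with rate $\rho^{2k}$, and $\{B\le0\}\subseteq\{G_k\le0\}$.*

*In this case, for all large $k$, the inequality $\mathcal LG_k\le\rho^{2k}|G_k|$ holds on all of $\mathbb R^n$. It is strict except at the common zeros of $B,\mathcal LB,\dots,\mathcal L^NB$.*

Thus Definition 1 and condition (2) prove the same safety properties. The degree of $G_k$ is at most $\deg B+N\max(2k,\deg f-1)$. For affine dynamics the degree can be preserved.

**Corollary 1 (Affine systems).** *Let $f$ be affine and $X_u$ compact. If there is an invariant barrier certificate of degree $d$, then there is a first-order barrier certificate of degree at most $d$ with a constant rate.*

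### 4.2 Encoding as BMI Problems

As in [19], let $X_0=\{\mathcal I\le0\}$ and $X_u=\{\mathcal U\le0\}$ for polynomials $\mathcal I,\mathcal U$. Let $\xi$ be an extra variable, used as in Rabinowitsch's trick.

**Theorem 5 (Necessary and sufficient SOS condition).** *For such $X_0$ and $X_u$, a polynomial $G$ is a first-order barrier certificate with rate $\nu$ if and only if there are $h\in\mathbb R[x,\xi]$, $\sigma_1\in\Sigma[x,\xi]$ and $\sigma_2,\dots,\sigma_6\in\Sigma[x]$, with $\sigma_2\ne0$, such that*
$$h\,(1-\xi^2G)+\sigma_1\mathcal I-1\in\Sigma[x,\xi],\tag{4.1}$$
$$\sigma_2\,(\nu G-\mathcal LG)-\sigma_3G\in\Sigma[x],\tag{4.2}$$
$$\sigma_4G+\sigma_5\,\mathcal U-\sigma_6G\,\mathcal U-1\in\Sigma[x].\tag{4.3}$$

Now fix a template and set $G_k(a,\cdot)=\mathcal A_{\rho^k}B(a,\cdot)$. This is again a template, linear in the same parameters $a$. Substitute it into (4.1)–(4.3) with $\nu=\rho^{2k}$, and bound the degrees of all multipliers by $D$. Collect the coefficients of $h$ and the entries of all Gram matrices in a vector $s$.

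Constraint (4.2) is homogeneous in $(\sigma_2,\sigma_3)$. So we can impose $\sigma_2\ne0$ by requiring its Gram matrix to have trace one. Every product of unknowns then pairs an entry of $a$ with an entry of $s$. We obtain a BMI feasibility problem, denoted $\mathrm{BMI}(k,D)$.

*Remark 1.* Theorem 2 could also be applied to each of the $N$ implications in (2), giving an exact encoding of high order. Theorem 4 is what allows one first-order constraint to replace them all. Higher derivatives now serve only to choose a template, so a wrong guess for $N$ cannot cause an unsound answer.

## 5 Completeness without Strict Validity

The next theorem is our counterpart of the weak completeness theorem of [19].

**Theorem 6 (Completeness).** *Let $X_0=\{\mathcal I\le0\}$ and $X_u=\{\mathcal U\le0\}$, and let $B(a,x)$ be any template.*

1. *For all $k$ and $D$, every solution $(a,s)$ of $\mathrm{BMI}(k,D)$ makes $G_k(a,\cdot)$ an invariant barrier certificate.*
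2. *Let $\hat a$ be any valid parameter. For every sufficiently large $k$, and then for every sufficiently large $D$, the problem $\mathrm{BMI}(k,D)$ has a solution with $a=\hat a$.*
3. *Suppose that some invariant barrier certificate exists. Then, for all large $k$, constraints (4.1)–(4.3) with $\nu=\rho^k$ have a solution with $\deg G\le k$.*

No partition of the parameter space, bound on the parameters, or subsequent validity check is involved. The hierarchy in part 3 does not mention higher Lie derivatives at all.

If the input coefficients are real algebraic, each $\mathrm{BMI}(k,D)$ can be decided exactly. Enumerating the pairs $(k,D)$ then finds a certificate whenever the template has a valid parameter.

*Remark 2.* The existence of a valid parameter is already decidable by quantifier elimination [10], and we claim no better running time. Theorem 6 shows that the first-order SOS constraints lose no safety proof. The certificate it provides is $G_k(a,\cdot)$; the polynomial $B(a,\cdot)$ itself need not be one.

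Numerical methods benefit from an open set of solutions. The transformation (3) can create such a set where the original template has none. We state this for a compact domain, as used in the benchmarks of [19].

**Theorem 7 (From validity to strict validity).** *Let $K\subset\mathbb R^n$ be compact, let $\hat a$ be valid, and put $\hat B=B(\hat a,\cdot)$. Assume one of the following:*

- *(a) $\hat B,\mathcal L\hat B,\dots,\mathcal L^N\hat B$ have no common zero in $K$;*
- *(b) every $b_i$ lies in the ideal generated by these polynomials.*

*Then for each sufficiently large constant $\omega$ there is a neighbourhood of $\hat a$ on which $\mathcal A_\omega B(a,\cdot)$ satisfies the three conditions of Definition 1, with rate $\omega^2$, at all points of $K$.*

Each parameter in this neighbourhood proves that no solution passes from $X_0$ to $X_u$ within $K$.

**Example 2.** Take $f=(1,0)$, $X_0=\{(1,0)\}$, $X_u=\{(-1,0)\}$, $K=[-2,2]^2$ and $B(a,x)=-a_1x_1^3+a_2x_1x_2$. If $a_2\ne0$, then (2) fails at one of the points $(0,\pm1)\in K$. So no parameter is strictly valid, and [19, Thm. 11] does not apply. However, $\hat a=(1,0)$ is valid and $\mathcal L^3\hat B=-6$, so Theorem 7 applies.

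## 6 Extending to Semi-Algebraic Invariants

A closed semi-algebraic invariant need not be a sub-level set of one polynomial. To cover all of them, let $\mathcal P$ be the smallest ring of functions on $\mathbb R^n$ that contains the polynomials and is closed under $\max$. Each $V\in\mathcal P$ is continuous, and agrees with one of finitely many polynomials near each generic point. Hence $\mathcal LV$ is defined generically.

**Theorem 8 (Completeness for closed semi-algebraic invariants).** *Under Assumption 1, the following are equivalent.*

1. *There is a closed semi-algebraic safe invariant.*
2. *There are $V\in\mathcal P$ and $k\in\mathbb N$ such that*
$$V\le0\text{ on }X_0,\qquad \mathcal LV\le\rho^kV\text{ generically},\qquad V>0\text{ on }X_u.\tag{5}$$

Condition (5) is convex in $V$. So convexity of a barrier condition need not cost any proving power, provided piecewise polynomials are admitted. The space $\mathcal P$ is infinite-dimensional, and the theorem does not say how to find the pieces without knowing an invariant. For a safe invariant $\{B\le0\}$, Theorem 4 gives the two-piece solution $\max(G_k,0)$, with rate $\rho^{2k}$.

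Semi-algebraic invariants also give a second way to avoid an increase in degree. The first clause of (2) is unsound on its own [18]. It becomes sound for square-free polynomials when the initial set has no lower-dimensional parts.

**Theorem 9 (Square-free certificates).** *Suppose that $X_0$ lies in the closure of its interior. Consider the conditions*
$$P\le0\text{ on }X_0,\qquad \mathcal LP\le0\text{ on }\{P=0\},\qquad P>0\text{ on }X_u.\tag{6}$$

1. *If a square-free polynomial $P\ne0$ satisfies (6), then the closure of $\{P<0\}$ is a safe invariant.*
2. *If $B=PQ^2\ne0$ is an invariant barrier certificate with $P$ square-free, then $P$ satisfies (6).*

## 7 Comparison on Examples

We have not implemented the encodings. Instead we give two examples that separate the conditions at all degrees.

The sound encoding of [19, Thm. 5] requires, among other things, that $vB-\mathcal LB$ be SOS for a polynomial $v$. The first example shows that this requirement alone loses safety proofs.

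**Proposition 1.** *Let $f=(x_1,\sqrt2\,x_2,x_3)$, $B=x_3(x_1^2+x_2^2)$, $X_0=\{B\le0\}$ and $X_u=\{(1,0,1),(0,1,1)\}$. Then $B$ is a first-order barrier certificate with rate $4$. However, there are no polynomial $H$ and continuous function $v$ with*
$$H\le0\text{ on }X_0,\qquad \mathcal LH\le vH\text{ on }\mathbb R^3,\qquad H>0\text{ on }X_u.$$
*The same holds if $X_0$ is intersected with the closed unit ball.*

Hence the restriction to $\{G>0\}$ in Definition 1 cannot be dropped from Theorem 4. This system is also not robustly safe, because the unsafe points tend to $0\in X_0$ in backward time.

The second example shows that Theorem 8 reaches beyond invariant barrier certificates.

**Proposition 2.** *Let $f=(x_1,x_2)$, $X_0=\{x_1\ge0,\ x_2\ge0\}$ and $X_u=\{\min(x_1,x_2)\le-1\}$. Then $V=\max(-x_1,-x_2,0)$ satisfies (5), but there is no invariant barrier certificate.*

## 8 Related Work

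Liu, Zhan and Zhao [10] showed that invariance of semi-algebraic sets is decidable using higher Lie derivatives. Later exact characterizations include those of Platzer and Tan [14], Ghorbal and Sogokon [4], and Panja and Platzer [13]. These decide invariance of a given set. We allow the set to grow while it remains safe, and obtain a first-order certificate in return.

The closest precedent for Theorem 4 is the treatment of algebraic invariants in [14]. There, (1) is read as a linear system for the vector of Lie derivatives, and the squared norm of that vector satisfies a scalar first-order inequality. We take the same linear system as our starting point. The norm discards the sign of $B$, so inequalities need the different combination (3). Ahmadi and Parrilo [1] proved an analogous statement for stability: a Lyapunov condition involving higher derivatives yields an ordinary Lyapunov function built from those derivatives. Integration along trajectories is a classical tool in converse theorems [12], and Lemma 3 below uses a one-sign-change argument familiar from total positivity [7].

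The converse barrier theorems of Ratschan [16] and Liu [9] assume robust safety, as does the recent polynomial converse of Bournez [3, Sect. 8]. Maghenem and Sanfelice [11] do without robustness, but their barrier functions are time-varying and not polynomial in general. We assume a polynomial or closed semi-algebraic invariant instead of robustness, and so cover systems such as that of Proposition 1.

Wu et al. [20] give SOS characterizations over unbounded domains that are complete relative to exponential-type certificates. Our completeness is relative to the invariants themselves. Bilinear SOS encodings appear in [21] before [19]. Certificates made of several functions appear in [6, 17]; Theorem 8 is a converse theorem for scalar certificates built with maxima and minima. Square-free reduction was studied for invariance proof rules in [5].

## 9 Conclusion

For polynomial ODEs with closed semi-algebraic unsafe sets, whatever an invariant barrier certificate proves can also be proved by one first-order inequality on a polynomial. This leads to a sound BMI hierarchy that is complete without strict validity. With piecewise polynomials, a convex first-order condition covers all closed semi-algebraic invariants. It remains to find useful bounds on $k$ and on the multiplier degrees, and to test how difference-of-convex solvers perform on the transformed templates.

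## Appendix A. Proofs of Lemmas and Theorems

*Proof (of Lemma 1).* Suppose that $G(\zeta_x(0))\le0<G(\zeta_x(T))$, and let $t_0$ be the last zero of $G\circ\zeta_x$ in $[0,T]$. On $(t_0,T]$ the consecution condition applies, and $\nu\circ\zeta_x$ is bounded. Grönwall's inequality gives $G(\zeta_x(T))\le0$, a contradiction. So $\{G\le0\}$ is a safe invariant, and Theorem 1 applies. ∎

### A.1 The Normal Form

For $z=(z_0,\dots,z_N)\in\mathbb R^{N+1}$, put
$$\pi_z(s)=\sum_{j=0}^N\frac{z_js^j}{j!},\qquad Jz=(z_1,\dots,z_N,0),\qquad \beta(z)=\int_0^1(1-s)\pi_z(s)\,ds=\sum_{j=0}^N\frac{z_j}{(j+2)!}.$$
Then $\pi_{Jz}=\pi_z'$, and $|\pi_z|\le e\|z\|$ on $[0,1]$.

Let $p$ satisfy (1), and let $\omega\ge1$ be a polynomial. The *scaled jet* of $p$ is the map $z(x)$ with $z_j=\omega^{-j}\mathcal L^jp$. Thus $\mathcal A_\omega p=\omega^N\beta(z)$.

For $0<\varepsilon\le1$, call $\omega$ *$\varepsilon$-admissible for $p$ at $x$* if $\zeta_x$ exists on $[0,1/\omega(x)]$ and, for all $t$ in this interval,
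$$\sum_j|g_j(\zeta_x(t))|+N\frac{|\mathcal L\omega(x)|}{\omega(x)}\le\frac\varepsilon3\,\omega(x).\tag{7}$$

**Lemma 2 (Local model).** *If $\omega$ is $\varepsilon$-admissible for $p$ at $x$, then*
$$\big|p(\zeta_x(s/\omega(x)))-\pi_{z(x)}(s)\big|\le\varepsilon\|z(x)\|\quad(0\le s\le1),\tag{8}$$
$$\|\mathcal Lz(x)-\omega(x)Jz(x)\|\le\varepsilon\,\omega(x)\|z(x)\|.\tag{9}$$
*Moreover, given $\varepsilon$ and $c$, for all large $k$ the weight $\omega=\rho^k$ is $\varepsilon$-admissible at every point, and $p(x)\ge\rho(x)^{-c}$ implies $\pi_{z(x)}>0$ on $[0,1]$.*

*Proof.* Put $\tau=1/\omega(x)\le1$ and $u_j(s)=\tau^j(\mathcal L^jp)(\zeta_x(\tau s))$. Then $u(0)=z(x)$, and $u_j'=u_{j+1}$ for $j<N$. By (1) and (7),
$$|u_N'|=\Big|\sum_j\tau^{N+1-j}g_j(\zeta_x(\tau s))\,u_j\Big|\le\frac\varepsilon3\|u\|.$$
Hence $\|u'\|\le\|u\|$, so $\|u\|\le e\|z(x)\|$ on $[0,1]$. Therefore $|u_0^{(N+1)}|=|u_N'|\le\varepsilon\|z(x)\|$, and Taylor's formula gives (8).

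The $j$-th entry of $\mathcal Lz-\omega Jz$ is $-jz_j\mathcal L\omega/\omega$, with the additional term $\sum_i\omega^{i-N}g_iz_i$ when $j=N$. So (7) at $t=0$ gives (9).

For the last statement, choose $c_0$ such that, for every $x$, the functions $|f|$, $\sum_j|g_j|$, $|\mathcal L\rho|$ and $\sum_{j=1}^N|\mathcal L^jp|$ are smaller than $\rho(x)^{c_0}$ on the closed unit ball around $x$. For $k\ge c_0$, the solution stays in that ball up to time $\rho(x)^{-k}$. The left side of (7) is then at most
$$(1+Nk)\rho(x)^{c_0}\le(1+Nk)\,2^{c_0-k}\,\omega(x),$$
so (7) holds for large $k$. Finally, if $k>c+c_0$ and $p(x)\ge\rho(x)^{-c}$, then $\sum_{j\ge1}|z_j|\le\rho^{c_0-k}<z_0$ at $x$. This gives $\pi_{z(x)}>0$ on $[0,1]$. ∎

**Lemma 3 (Uniform margin).** *There are $\varepsilon\in(0,1]$ and $C\ge1$, depending only on $N$, with the following property. Let $z,y\in\mathbb R^{N+1}$ and $g:[0,1]\to\mathbb R$ satisfy $|g-\pi_z|\le\varepsilon\|z\|$ on $[0,1]$ and $\|y-Jz\|\le\varepsilon\|z\|$.*

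- *(a) If $g\le0$ on $[0,1]$, then $\beta(z)\le0$.*
- *(b) If there are no $s<s'$ with $g(s)\le0<g(s')$, then $\beta(y)\le C|\beta(z)|-\varepsilon\|z\|$.*

*Proof.* Both claims are trivial for $z=0$, and both persist when $\varepsilon$ decreases or $C$ increases. Suppose that one of them fails for $\varepsilon=1/l$ and $C=l$, for every $l\ge1$, with data $z^{(l)},y^{(l)},g^{(l)}$. After scaling and passing to a subsequence, $\|z^{(l)}\|=1$ and $z^{(l)}\to z$. Then $y^{(l)}\to Jz$, and $g^{(l)}$ converges uniformly to the nonzero polynomial $\pi_z$.

If (a) fails, then $\pi_z\le0$ on $[0,1]$ and $\beta(z)\ge0$, which is impossible.

If (b) fails, then $\beta(y^{(l)})>l\,|\beta(z^{(l)})|-1/l$. The left side is bounded, so
$$\beta(z)=0,\qquad\beta(Jz)\ge0.$$
For each $l$ there is $t_l\in[0,1]$ with $g^{(l)}>0$ on $[0,t_l)$ and $g^{(l)}\le0$ on $(t_l,1]$. We may assume $t_l\to t$. Then $(s-t)\pi_z(s)\le0$ on $[0,1]$. Since $\beta(z)=0$, the polynomial $\pi_z$ takes both signs on $[0,1]$. Hence $0<t<1$ and $\pi_z(0)\ge0$. Writing $1-t=(s-t)+(1-s)$, we get
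$$(1-t)\int_0^1\pi_z=\int_0^1(s-t)\pi_z(s)\,ds+\beta(z)<0.$$
Integration by parts now gives $\beta(Jz)=\int_0^1\pi_z-\pi_z(0)<0$, a contradiction. ∎

Until the end of Section A.2, $\varepsilon$ and $C$ are the constants of Lemma 3.

**Lemma 4 (Pointwise certificate).** *Let $\{B\le0\}$ be an invariant. Let $\omega$ be $\varepsilon$-admissible for $p$ at $x$, with $\omega(x)\ge C+1$. Suppose that the scaled jet $z$ of $p$ satisfies*
$$\big|B(\zeta_x(s/\omega(x)))-\pi_{z(x)}(s)\big|\le\varepsilon\|z(x)\|\quad(0\le s\le1).\tag{10}$$
*Then $G=\mathcal A_\omega p$ satisfies, at the point $x$,*
$$B\le0\ \Longrightarrow\ G\le0,\qquad\qquad \mathcal LG\le\omega^2|G|-\varepsilon\,\omega^{N+1}\|z\|.$$

*Proof.* By (9) and (10), Lemma 3 applies to $g(s)=B(\zeta_x(s/\omega(x)))$ and $y=\mathcal Lz(x)/\omega(x)$. If $B(x)\le0$, then $g\le0$ by invariance, and (a) gives $G(x)\le0$. Invariance also gives the hypothesis of (b), whatever the sign of $B(x)$. With (7),
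$$\mathcal LG=N\frac{\mathcal L\omega}{\omega}G+\omega^{N+1}\beta(y)\le(1+C)\,\omega|G|-\varepsilon\,\omega^{N+1}\|z\|.$$
The claim follows from $1+C\le\omega(x)$. ∎

*Proof (of Theorem 4).* Assume statement 1. By Theorem 3, $B\ge\rho^{-c}$ on $X_u$ for some $c$. Take $k$ large enough for Lemma 2 with $p=B$, and with $2^k\ge C+1$. For $x\in X_u$ we have $\pi_{z(x)}>0$ on $[0,1]$, so $G_k(x)>0$.

For $p=B$, inequality (10) is just (8), so Lemma 4 applies at every point. It gives $X_0\subseteq\{B\le0\}\subseteq\{G_k\le0\}$. It also gives $\mathcal LG_k\le\rho^{2k}|G_k|$, strictly wherever $z\ne0$. This proves statement 2 and the final assertions.

Conversely, assume that statement 2 holds for all $k\ge k_0$. By (3), $\rho^{-kN}G_k\to B/2$ pointwise. Together with the assumed inclusions, this gives
$$\{B\le0\}=\bigcap_{k\ge k_0}\{G_k\le0\}.$$
By Lemma 1, the right side is an intersection of safe invariants, hence a safe invariant. ∎

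*Proof (of Corollary 1).* Let $B$ be the given certificate. The operator $\mathcal L$ preserves the polynomials of degree at most $d$. By the Cayley–Hamilton theorem, $B$ satisfies an identity (1) with constant $g_j$. Solutions exist for all time, so every large constant $\omega$ is $\varepsilon$-admissible everywhere. Lemmas 2 and 4 give the initial and consecution conditions for $\mathcal A_\omega B$, which has degree at most $d$. As $\omega\to\infty$, we have $\omega^{-N}\mathcal A_\omega B\to B/2$ uniformly on the compact set $X_u$. This gives separation. ∎

### A.2 Encoding and Completeness

*Proof (of Theorem 5).* The initial condition says that the set $\{(x,\xi):-\mathcal I\ge0,\ 1-\xi^2G=0\}$ is empty. Separation says that $\{-G\ge0,\ -\mathcal U\ge0\}$ is empty. By Theorem 2 with $g=1$, these statements are equivalent to the solvability of (4.1) and (4.3), respectively.

Put $R=\nu G-\mathcal LG$ and $T=\Sigma[x]+G\,\Sigma[x]$. The set $T$ is closed under sums and products, and (4.2) says that $\sigma_2R\in T$. If this holds with $\sigma_2\ne0$, then $R\ge0$ on $\{G>0,\ \sigma_2\ne0\}$. That set is dense in the open set $\{G>0\}$, so consecution follows.

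Conversely, assume consecution. If $R=0$, take $\sigma_2=1$. Otherwise $G\ne0$ too. The set $\{G\ge0,\ -R\ge0,\ GR\ne0\}$ is empty, so Theorem 2 gives
$$c_2R=c_1+Q^2,\qquad c_1,c_2\in T,\quad Q=(GR)^\ell\ne0.$$
If $c_2\ne0$, then $c_2^2R\in T$, and we take $\sigma_2=c_2^2$. If $c_2=0$, then $-Q^2\in T$. In that case
$$4Q^2R=(R+1)^2Q^2+(R-1)^2(-Q^2)\in T,$$
and we take $\sigma_2=4Q^2$. ∎

*Proof (of Theorem 6).* Part 1 follows from Theorem 5 and Lemma 1.

For part 2, identity (1) for the template specializes to $B(\hat a,\cdot)$. By Theorem 4, $G_k(\hat a,\cdot)$ is a first-order barrier certificate with rate $\rho^{2k}$ for all large $k$. Theorem 5 supplies multipliers. After rescaling $(\sigma_2,\sigma_3)$, they solve $\mathrm{BMI}(k,D)$ for every $D$ bounding their degrees.

For part 3, Theorem 4 gives a first-order barrier certificate $G$ with some rate $\rho^{2k_0}$. Consecution persists when the rate is increased. So Theorem 5 applies to $G$ and $\nu=\rho^k$ for every $k\ge\max(2k_0,\deg G)$. ∎

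*Proof (of Theorem 7).* There is a constant $c$ such that
$$|\mathcal L^jb_i|\le c\max_{0\le l\le N}|\mathcal L^l\hat B|\quad\text{on }K,\qquad 1\le i\le m,\quad 0\le j\le N.$$
In case (a) this follows from compactness. In case (b), the ideal is closed under $\mathcal L$ by (1), so it contains every $\mathcal L^jb_i$, and the cofactors are bounded on $K$.

Solutions from $K$ stay in a compact set for a fixed positive time. On that set the $g_j(a,\cdot)$ are bounded uniformly for $|a-\hat a|\le1$. So every large constant $\omega$ is $(\varepsilon/4)$-admissible on $K$ for all these $B(a,\cdot)$. For large $\omega$ we also have $\omega\ge C+1$, and $\mathcal A_\omega\hat B>0$ on $X_u\cap K$ by uniform convergence of $\omega^{-N}\mathcal A_\omega\hat B$ to $\hat B/2$. Fix such an $\omega$.

Let $z$ and $\hat z$ be the scaled jets of $B(a,\cdot)$ and $\hat B$. If $a$ is close enough to $\hat a$, then on $K$
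$$\|z-\hat z\|\le c\,\omega^N\|\hat z\|\sum_i|a_i-\hat a_i|\le\frac{\varepsilon}{12}\|\hat z\|.$$
By (8) for $\hat B$, it follows that for $x\in K$
$$\big|\hat B(\zeta_x(s/\omega))-\pi_z(s)\big|\le\Big(\frac\varepsilon4+\frac{e\varepsilon}{12}\Big)\|\hat z\|\le\varepsilon\|z\|.$$
Lemma 4, with the invariant $\{\hat B\le0\}$ and $p=B(a,\cdot)$, gives the initial and consecution conditions on $K$. Positivity on the compact set $X_u\cap K$ persists for $a$ near $\hat a$. ∎

### A.3 Semi-Algebraic Invariants

*Proof (of Theorem 8).* Each $V\in\mathcal P$ is a continuous semi-algebraic selection from finitely many distinct polynomials. It coincides with one of them near any point where their values are pairwise distinct. In particular, $\mathcal LV$ is generically semi-algebraic and bounded by a power of $\rho$.

**Statement 2 implies statement 1.** Choose a polynomial $h\ne0$ such that, on $\{h\ne0\}$, the function $V$ is locally polynomial and $\mathcal LV\le\rho^kV$. If $h(x)\ne0$, the analytic function $h\circ\zeta_x$ has finitely many zeros in each compact interval. Therefore
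$$V(\zeta_x(t))\le V(x)\exp\int_0^t\rho(\zeta_x(s))^k\,ds\qquad(t\ge0).$$
By continuous dependence on $x$, this holds for all $x$. So $\{V\le0\}$ is a closed semi-algebraic safe invariant.

**Statement 1 implies statement 2.** Let $S$ be the invariant. If $S=\mathbb R^n$, take $V=0$. Otherwise we use the finiteness theorem [2, Thm. 2.7.2], by which every open semi-algebraic set is a finite union of sets defined by strict polynomial inequalities. It gives
$$\mathbb R^n\setminus S=\bigcup_{A\in\mathcal F}\ \bigcap_{i\in A}\{p_i>0\}$$
for polynomials $p_1,\dots,p_r$ and a nonempty family $\mathcal F$ of nonempty subsets of $\{1,\dots,r\}$. Choose one $N$ for which all $p_i$ satisfy (1), and put $\eta=1/(32r)$.

For each nonempty $I\subseteq\{1,\dots,r\}$ we build a function $V_I$. It handles the trajectories along which exactly the $p_i$ with $i\notin I$ vanish identically. We then add suitable powers of these functions.

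*Step 1: an average on the space of jets.* Let $\mathfrak m(\theta)$ be the supremum, over $\|z\|=1$, of the measure of $\{s\in[0,1]:|\pi_z(s)|\le\theta\}$. Then $\mathfrak m(\theta)\to0$ as $\theta\to0$. Indeed, if unit vectors $z^{(l)}$ converge to $z$ and $\theta_l\to0$, the corresponding sets lie in $\{|\pi_z|\le\theta_l+e\|z^{(l)}-z\|\}$. The measure of the latter sets tends to zero because $\pi_z\ne0$.

Let $Z_I=(\mathbb R^{N+1}\setminus\{0\})^I$, with $J$ acting on each block. For $z=(z^i)_{i\in I}\in Z_I$, let $E_I(z)$ be the set of $s\in[0,1]$ for which some $A\in\mathcal F$ with $A\subseteq I$ has $\pi_{z^i}(s)>0$ for all $i\in A$. With $w(s)=6s(1-s)$, put
$$\mu_I(z)=\int_{E_I(z)}w,\qquad\kappa_I(z)=-\int_{E_I(z)}w'.$$
Note that $|w|,|w'|\le6$ on $[0,1]$.

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\theta>0$, define
$$\psi_I(z)=1-\prod_{A\in\mathcal F,\,A\subseteq I}\Big(1-\prod_{i\in A}\chi\Big(\frac{z^i_0}{\theta|z^i|}\Big)\Big),\qquad\Phi_I(z)=\int_0^1w(s)\,\psi_I(e^{sJ}z)\,ds.$$
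The function $\Phi_I$ is smooth on $Z_I$, and is unchanged when a block is multiplied by a positive number. Integration by parts gives
$$\dot\Phi_I(z):=d\Phi_I(z)[Jz]=-\int_0^1w'(s)\,\psi_I(e^{sJ}z)\,ds,\qquad|\dot\Phi_I|\le3.$$

We have $(e^{sJ}z^i)_0=\pi_{z^i}(s)$ and $|e^{sJ}z^i|\le e\sqrt{N+1}\,\|z^i\|$ for $s\in[0,1]$. So $\psi_I(e^{sJ}z)$ equals the indicator of $E_I(z)$ outside a set of measure at most $r\,\mathfrak m(e\sqrt{N+1}\,\theta)$. Fix $\theta$ so that this is at most $\eta/6$. Then
$$|\Phi_I-\mu_I|\le\eta,\qquad|\dot\Phi_I-\kappa_I|\le\eta\quad\text{on }Z_I.\tag{11}$$

*Step 2: the functions $V_I$.* Let $T_I\subset Z_I$ be the compact set on which all $\|z^i\|=1$. We measure differentials in the norm dual to $\|\cdot\|$. Let $M\ge1$ bound $d\Phi_I$ on $T_I$ for all $I$. By the $C^1$ Weierstrass approximation theorem, there are polynomials $P_I$ with
$$|P_I-\Phi_I|\le\eta,\qquad\|dP_I-d\Phi_I\|\le\tfrac1{32}\quad\text{on }T_I.$$
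Fix $0<\varepsilon\le1/(32M)$ with $r\,\mathfrak m(\varepsilon)\le\eta/6$. By Theorem 3, $\max_{A\in\mathcal F}\min_{i\in A}p_i\ge\rho^{-c}$ on $X_u$ for some $c$. Let $\omega$ be a power of $\rho$ for which the last statement of Lemma 2 holds for every $p_i$, with these $\varepsilon$ and $c$.

Let $z^i(x)$ be the scaled jet of $p_i$. Put $I(x)=\{i:z^i(x)\ne0\}$. On the open set $O_I=\{x:I\subseteq I(x)\}$, define
$$z=(z^i)_{i\in I},\qquad \bar z=\big(z^i/\|z^i\|\big)_{i\in I},\qquad F_I=P_I(\bar z).$$
We regard $E_I,\mu_I,\kappa_I,\dot\Phi_I$ as functions of $x$ through $z$. By (11),
$$|F_I-\mu_I|\le2\eta.\tag{12}$$

By (9), $\|\mathcal Lz^i\|\le2\omega\|z^i\|$, and so $\|\mathcal L\bar z\|\le4\omega$ generically. Write $F_I=\Phi_I(z)+(P_I-\Phi_I)(\bar z)$. Scale invariance and (9) give $|d\Phi_I(z)[\mathcal Lz-\omega Jz]|\le M\varepsilon\omega$. Hence, generically on $O_I$,
$$\mathcal LF_I\le\omega\big(\dot\Phi_I+M\varepsilon+\tfrac4{32}\big)\le\omega\big(\dot\Phi_I+\tfrac14\big).\tag{13}$$

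The entries of $\omega^Nz^i$ are polynomials, so $n_i=\|\omega^Nz^i\|$ lies in $\mathcal P$. By (7) and (9), $|\mathcal Ln_i|\le3\omega n_i$ generically. Choose an integer $q$ larger than all $\deg P_I$, and set
$$c_I=\frac12-\frac{|I|}{4r}\in\Big[\frac14,\frac12\Big),\qquad V_I=\max(F_I-c_I,0)\prod_{i\in I}n_i^{\,q}\quad\text{on }O_I,$$
with $V_I=0$ elsewhere. The product $(F_I-c_I)\prod_{i\in I}n_i^q$ is a polynomial in the $n_i$ and the entries of the $\omega^Nz^i$. Each of its terms is divisible by $\prod_{i\in I}n_i$, and so vanishes outside $O_I$. Hence $V_I\in\mathcal P$.

*Step 3: properties of the $V_I$.* Put $C'=3qr+16$. We claim the following.

- (i) $V_I=0$ on $S$.
- (ii) If $x\in X_u$, then $I(x)\ne\emptyset$ and $V_{I(x)}(x)>0$.
- (iii) If $V_I(x)>0$ and $I(x)\ne I$, then $I(x)\supsetneq I$ and $V_{I(x)}(x)>0$.
- (iv) If $V_I(x)>0$ and $I(x)=I$, then $\mathcal LV_I\le C'\omega V_I$ at all generic points near $x$.

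For $x\in O_I$, let $R$ be the set of $s\in[0,1]$ with $\zeta_x(s/\omega(x))\notin S$. By invariance, $R$ is an initial segment of $[0,1]$, possibly empty. Let $Y$ be the set of $s\in[0,1]$ with $|\pi_{z^i}(s)|\le\varepsilon\|z^i\|$ for some $i\in I$. It has measure at most $\eta/6$.

By (8), the numbers $\pi_{z^i}(s)$ and $p_i(\zeta_x(s/\omega(x)))$ have the same sign for $s\notin Y$ and $i\in I$. Also by (8), $p_i$ vanishes along this piece of trajectory when $i\notin I(x)$. Therefore
$$E_I\setminus Y\subseteq R\setminus Y,\quad\text{with equality if }I=I(x).\tag{14}$$

For (i), let $x\in S\cap O_I$. Then $R=\emptyset$, so $\mu_I\le\eta$ and $F_I\le3\eta<c_I$.

For (ii), some $A\in\mathcal F$ has $p_i(x)\ge\rho(x)^{-c}$ for all $i\in A$. By the choice of $\omega$, we get $A\subseteq I(x)$ and $E_{I(x)}=[0,1]$. So $F_{I(x)}\ge1-2\eta>c_{I(x)}$.

For (iii), put $I'=I(x)$. Since $x\in O_I$, we have $I'\supsetneq I$, and so $E_{I'}\supseteq E_I$. By (12),
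$$F_{I'}\ge F_I-4\eta>c_I-\frac1{8r}>c_{I'}.$$

For (iv), we show that $\mathcal LF_I\le16\omega(F_I-c_I)$ generically near $x$. The claim then follows from the product rule.

If $F_I(x)>3/4$, then $F_I-c_I>1/4$ near $x$, while (13) gives $\mathcal LF_I\le4\omega$. This is the required bound.

Otherwise $1/4<F_I(x)\le3/4$. Let $t$ be the length of $R$. By (14),
$$|\mu_I-(3t^2-2t^3)|\le\eta,\qquad|\kappa_I+w(t)|\le\eta.$$
With (12), the first inequality gives $3t^2-2t^3\in[1/8,7/8]$. So $t\in[1/5,4/5]$ and $w(t)\ge24/25$. With (11), the second inequality gives $\dot\Phi_I\le-24/25+2\eta<-1/4$ at $x$. By continuity, $\dot\Phi_I<-1/4$ near $x$. There (13) gives $\mathcal LF_I\le0$ generically, which again implies the bound.

*Step 4: adding the pieces.* List the nonempty sets $I$ in order of non-increasing size. We choose exponents $\ell_I\ge1$ in this order, so that each partial sum $W=\sum V_I^{\ell_I+1}$ satisfies $\mathcal LW\le\rho^kW$ generically for some $k$. The empty sum does so.

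Let $W$ be the current sum and $I$ the next set. Let $D$ be the closure of the set of generic points at which $V_I>0$ and $\mathcal LV_I>C'\omega V_I$. The set $D$ is closed and semi-algebraic.

If $x\in D$ and $V_I(x)>0$, then $I(x)\ne I$ by (iv). By (iii), the set $I(x)$ occurs earlier in the list and $W(x)>0$. Thus, on $D$, the function $V_I$ vanishes wherever $W$ does. Theorem 3 gives $\ell=\ell_I$ and $c'$ with $V_I^\ell\le\rho^{c'}W$ on $D$. Treating points inside and outside $D$ separately, we obtain generically
$$\mathcal L\big(V_I^{\ell+1}\big)=(\ell+1)V_I^\ell\,\mathcal LV_I\le(\ell+1)\big(C'\omega V_I^{\ell+1}+\rho^{c'}|\mathcal LV_I|\,W\big).$$
Now $|\mathcal LV_I|$ is bounded by a power of $\rho$, and $W,V_I\ge0$. So $W+V_I^{\ell+1}$ satisfies the required inequality with a larger $k$.

The full sum $V=\sum_IV_I^{\ell_I+1}$ lies in $\mathcal P$. It vanishes on $S\supseteq X_0$ by (i), and is positive on $X_u$ by (ii). Hence it satisfies (5). ∎

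*Proof (of Theorem 9).* We use the following consequence of the hypothesis: for each polynomial $h\ne0$, the set $\operatorname{int}X_0\setminus\{h=0\}$ is dense in $X_0$.

For part 1, let $S$ be the closure of $\{P<0\}$. Then $X_0\subseteq S$ by density, and $S\cap X_u=\emptyset$. It remains to prove invariance.

Since $P$ is square-free, $P$ and its partial derivatives have no common nonconstant factor. So the singular set $Z=\{P=0,\ \nabla P=0\}$ is a finite union of manifolds of dimension at most $n-2$. The points whose trajectories meet $Z$ lie in smooth images of manifolds of dimension at most $n-1$, and so form a null set.

Suppose that $P(x)<0<P(\zeta_x(T))$ for some $T>0$. These inequalities are open in $x$, so we may assume that $\zeta_x$ avoids $Z$. Let $t_0$ be the last zero of $P\circ\zeta_x$ before $T$. Near $\zeta_x(t_0)$ we can use $P$ as a local coordinate. Since $\mathcal LP$ is locally Lipschitz and nonpositive on $\{P=0\}$, we get $\mathcal LP\le\lambda|P|$ there for a constant $\lambda$. Grönwall's inequality then contradicts $P\circ\zeta_x>0$ on $(t_0,T]$.

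So the forward flow maps $\{P<0\}$ into $\{P\le0\}$. For each fixed time the image is open, and $\{P\ne0\}$ is dense in it, so the image lies in $S$. By continuous dependence on the initial state, $S$ is invariant.

For part 2, clearly $P>0$ on $X_u$. Also $P\le0$ on $X_0\setminus\{Q=0\}$, hence on $X_0$ by density. Suppose that $P(x)=0<\mathcal LP(x)$. For small $t>0$, the open set of $x'$ with $P(x')<0<P(\zeta_{x'}(2t))$ contains $\zeta_x(-t)$. The flow is a local diffeomorphism, so we can choose such an $x'$ with $Q(\zeta_{x'}(2t))\ne0$. Then $B(x')\le0<B(\zeta_{x'}(2t))$, contradicting invariance. ∎

### A.4 The Separating Examples

*Proof (of Proposition 1).* We have $\mathcal LB=x_3\big(3x_1^2+(1+2\sqrt2)x_2^2\big)$, which is at most $4B$ on $\{B>0\}$. This proves the first claim.

Suppose that $H$ and $v$ exist. We use the initial condition only near the origin, which covers the last claim too. By Grönwall's inequality, $H>0$ along the backward trajectories of both unsafe points.

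Every trajectory tends to $0$ as $t\to-\infty$, and $H(\zeta_x(t))$ is a finite sum of real exponentials. If this sum is nonzero, let $ce^{\lambda t}$ be its term of least exponent. Dividing $\mathcal LH\le vH$ by $e^{\lambda t}$ and letting $t\to-\infty$ gives
$$c\,(v(0)-\lambda)\ge0.\tag{15}$$

First restrict $H$ to the plane $x_2=0$. The restriction is nonzero; let $j$ be the degree of its lowest homogeneous part. That part is nonpositive on the half-plane $x_3<0$, and so negative at some point of it. At that point, (15) gives $v(0)\le j$. Along the trajectory through $(1,0,1)$ we have $c>0$ and $\lambda\ge j$, so $v(0)\ge j$. Thus $v(0)=j$ is an integer.

Next restrict $H$ to the plane $x_1=0$, where it is also nonzero. Distinct monomials $x_2^\alpha x_3^\gamma$ have distinct weights $\sqrt2\,\alpha+\gamma$. Let $c\,x_2^\alpha x_3^\gamma$ be the term of least weight $\lambda$. The trajectory through $(0,1,1)$ gives $c>0$ and $v(0)\ge\lambda$. The trajectory through $(0,1,-1)$ lies in $X_0$ for all sufficiently negative $t$. Its leading coefficient $(-1)^\gamma c$ is therefore negative, and (15) gives $v(0)\le\lambda$.

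So $\lambda=j$ is an integer, which forces $\alpha=0$. But then $H(0,0,x_3)=c\,x_3^\gamma+O(x_3^{\gamma+1})$ is positive for small $x_3>0$. These points belong to $X_0$, a contradiction. ∎

*Proof (of Proposition 2).* The function $V$ vanishes on $X_0$, is positive on $X_u$, and satisfies $\mathcal LV=V\ge0$ generically. So (5) holds.

Every point outside $X_0$ flows into $X_u$. An invariant barrier certificate would therefore be nonpositive on the closed first quadrant and positive elsewhere. Its lowest nonzero homogeneous part $B_j$ would be nonpositive on the first quadrant and nonnegative on the other three. Since $B_j(-x)=(-1)^jB_j(x)$, it would vanish on the first quadrant if $j$ is even, and on the second quadrant if $j$ is odd. Either way $B_j=0$, a contradiction. ∎
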